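# Nearly optimal compression bounds for noise-stable deep nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trained net that tolerates noise in its layers can be compressed, and Arora, Ge, Neyshabur and Zhang (2018) turned this into a generalization bound. Their theorem carries a factor $d^2$ at depth $d$, and it applies only when the interlayer smoothness $\rho$ is at least $3d$. We prove a bound for every $\rho>0$. When $\rho\ge 3d$ it reduces their effective number of parameters by a factor $\Omega(d)$, and by $\Omega(d^2)$ for wide nets. For smaller $\rho$ the additional cost is exponential only in $\sqrt{d/\rho}$, up to a logarithm.

Explicit ReLU nets show that both the power of $d$ and the square root in the exponent are best possible. We also settle the question, left open in that paper, of whether the bound extends to the uncompressed net. It does not.

## 1 Introduction

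Deep nets with far more weights than training examples often predict well, and a theory of generalization should say which measurable properties are responsible. Norm-based bounds (Bartlett et al., 2017) contain the product of the layers' spectral norms, which typically grows exponentially with depth.

Arora, Ge, Neyshabur and Zhang (2018), cited below as AGNZ, replaced this product by four quantities that measure the response to noise on the training set. These are the layer cushion $\mu_i$, the interlayer cushion $\mu_{i\to}$, the activation contraction $c$ and the interlayer smoothness $\rho$. Let $m$ be the sample size, $\gamma$ the margin, and $F$ the largest output norm on the sample. Their main theorem says that if $\rho\ge3d$, a random compression $f_{\tilde A}$ of the net $f_A$ satisfies

$$L_0(f_{\tilde A})\le \hat L_\gamma(f_A)+\tilde O\Big(\sqrt{Q_{\rm AGNZ}/m}\Big),\qquad Q_{\rm AGNZ}=\frac{c^2d^2F^2}{\gamma^2}\sum_{i=1}^d\frac1{\mu_i^2\mu_{i\to}^2}.\tag{1}$$

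Three questions remain. The first is whether $d^2$ is needed. The second is whether one can drop the requirement $\rho\ge 3d$, which tightens as nets get deeper. AGNZ note that they can do so only under a stronger notion of smoothness. The third is whether (1) holds for $f_A$ itself. AGNZ proposed, as future work, to obtain this by showing that the four properties carry over from the sample to the whole domain.

**Contributions of this paper.**

1. A generalization bound with no lower limit on $\rho$ (Theorem 4.1). For $\rho\ge3d$ it replaces $Q_{\rm AGNZ}$ by
$$Q=\Big(c+\frac{2F}\gamma\Big)^2\Bigg[\Big(\sum_{i<d}\frac1{\mu_i\nu_i}\Big)^2+\sum_{i\le d}\frac{h^i}{\mu_i^2}\Bigg].$$
Here $h^i$ is the width of layer $i$, and $\nu_i\ge\mu_{i\to}$ is the interlayer cushion before it is clipped at $1/\sqrt{h^i}$.
2. Lower bounds, valid for every learning algorithm, showing that the dependence on $d$ and on $\rho$ is nearly optimal (Theorems 5.2 and 5.3).
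3. A net that meets all the hypotheses of AGNZ with polylogarithmic $Q_{\rm AGNZ}$ and has test error close to $1$ (Theorem 5.1).

The upper bound rests on two ideas. The linearized errors of different layers form a martingale, so they add in squares. Each use of interlayer smoothness multiplies the error by $1+2/\rho$, so we use it only at well-spaced checkpoints and rely on a crude Lipschitz estimate between them.

**Other related works.** Two papers are closest to ours.

Grønlund et al. (2021) add randomized rounding to the AGNZ algorithm and state the bound in a form that decays as $1/m$ at zero margin loss. We adopt both features. They keep the factor $d^2$ and the condition $\rho\ge3d$. Their Theorem 5 is stated for the uncompressed net under hypotheses on the sample alone, and our Theorem 5.1 is a counterexample to that statement.

Lyu et al. (2022) perturb the layers with uncorrelated noise and state a PAC-Bayes analogue of (1) with $d$ in place of $d^2$. Their properties are measured on held-out data, and their cushions are clipped. The bracket in $Q$ is at most twice their $d\sum_i(\mu_i\mu_{i\to})^{-2}$, and it can be smaller by a further factor $d$.

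Bounds for uncompressed nets are known under other hypotheses: large preactivations (Nagarajan and Kolter, 2019), stability under worst-case perturbation of all layers at once (Wei and Ma, 2020), or spectral decay (Suzuki et al., 2020). Daniely and Granot (2019) and Shamir (2026) track the variance of layerwise random compressions under global norm constraints. Tuning the accuracy separately for each layer appears in Bartlett et al. (2017).

**Notation.** The sample $S$ consists of $m$ independent examples. $L_\gamma(f)$ is the probability that $f(x)[y]\le\gamma+\max_{j\ne y}f(x)[j]$, and $\hat L_\gamma(f)$ is its empirical version.

A net of depth $d\ge2$ computes $x^0=x$, $x^i=A^i\phi(x^{i-1})$ and $f_A(x)=x^d$. Here $\phi$ is the ReLU, except that $\phi(x^0)$ means $x^0$. We assume $x^i\ne0$ on $S$. Let $h$ be the largest width, including the input, and let $F=\max_{x\in S}\|f_A(x)\|$.

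The map from layer $i$ to layer $j$ is $M^{i,j}$. Its Jacobian at $x^i$, with $\phi'(0)=0$, is $J^{i,j}$, so that $J^{i,j}x^i=x^j$. The symbol $\tilde O$ hides powers of $\log(mhd/\delta)$.

## 2 Compression and generalization

We compress with the random projection of AGNZ, optionally followed by rounding to a grid of fixed spacing $\tau\in[0,1]$.

> **Algorithm 1: Sketch$(A,k,\tau)$.**
> 1. Take $k$ matrices $B_1,\dots,B_k$ of independent random signs. They form the helper string and do not depend on $S$.
> 2. Set $g_t=\langle A,B_t\rangle/\|A\|_F$. If $\tau>0$, round each $g_t$ independently to a neighbouring multiple of $\tau$, preserving its mean.
> 3. Return $\tilde A=\frac{\|A\|_F}{k}\sum_t g_tB_t$.

The layers are sketched independently, with sizes $k_1,\dots,k_d$. The compressed net has $q=\sum_ik_i$ parameters.

**Theorem 2.1.** *Fix the helper string. With probability $1-\delta/2$ over $S$, every sketched net $f$, of any sizes, satisfies*
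$$L_0(f)\le\hat L_0(f)+2\sqrt{\hat L_0(f)V/m}+4V/m,$$
*where $V=O\big(q\min\{\log(5h/\tau),\,d\log(mhd)\}+\log(1/\delta)\big)$.*

The proof is a standard counting argument and appears in Appendix A.

## 3 Noise stability properties

The following quantities are due to AGNZ.

**Definition 1 (cushions and contraction).** The layer cushion $\mu_i$ and the interlayer cushion $\mu_{i,j}$ are the largest numbers such that, for all $x\in S$,
$$\mu_i\|A^i\|_F\|\phi(x^{i-1})\|\le\|x^i\|,\qquad \mu_{i,j}\|J^{i,j}\|_F\|x^i\|\le\|x^j\|.$$
The activation contraction $c$ is the smallest number with $\|x^i\|\le c\|\phi(x^i)\|$ for all hidden layers and all $x\in S$.

We write $\nu_i=\min_{j>i}\mu_{i,j}$ and $\nu_d=\infty$. The quantity in (1) is $\mu_{i\to}=\min\{\nu_i,1/\sqrt{h^i}\}$.

**Definition 2 (interlayer smoothness).** Fix $\delta$. The net has interlayer smoothness $\rho$ for given sketch sizes if the following holds with probability $1-\delta$. For all $x\in S$ and $t\le i<j$, the error $\eta$ caused at layer $i$ by sketching layers $1,\dots,t$ satisfies
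$$\|M^{i,j}(x^i+\eta)-J^{i,j}(x^i+\eta)\|\le\frac{\|\eta\|\,\|x^j\|}{\rho\,\|x^i\|}.\tag{2}$$

AGNZ allow any set of earlier layers to be sketched, and their definition does not fix the sketch sizes. Our upper bound needs (2) only for initial segments and for one choice of sizes. Our lower bounds satisfy it for all sets of layers and all sizes above a threshold.

## 4 Fully connected networks

Put $a_i=1/(\mu_i\nu_i)$, $\nu=\min_i\nu_i$ and $\Lambda=\max\{2,\,c/\min_i\mu_i\}$. Define
$$Q_i=\Big(c+\frac{2F}\gamma\Big)^2\Big(a_i\sum_ja_j+\frac{h^i}{\mu_i^2}\Big),\qquad \Gamma=\min\Big\{e^{2d/\rho},\ \frac d\nu\,e^{\sqrt{8(d/\rho)\log\Lambda}}\Big\}.$$
Then $\sum_iQ_i=Q$.

**Theorem 4.1.** *Let $\gamma,\rho>0$ and $0<\delta<1$. Suppose $f_A$ has interlayer smoothness $\rho$ for some sizes $k_i\ge(160\Gamma)^2Q_i\log(8md/\delta)$. Then, with probability $1-2\delta$ over $S$ and the sketches,*
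$$L_0(f_{\tilde A})\le\hat L_\gamma(f_A)+2\sqrt{\hat L_\gamma(f_A)\,V/m}+4V/m,$$
*with $V$ as in Theorem 2.1. For the smallest such sizes, $q=\tilde O(\Gamma^2Q)$. If also $\tau\ge1/\mathrm{poly}(m,h,d)$, then $V=\tilde O(\Gamma^2Q)$.*

The net, $\gamma$, $\rho$ and the sizes may depend on $S$, but not on the random choices of Algorithm 1.

*Remarks.* (1) If $\rho\ge3d$ then $\Gamma<2$. We may assume $\gamma\le\sqrt2F$, since otherwise $\hat L_\gamma=1$. The bracket in $Q$ is at most $2(\sum_i1/\mu_i\mu_{i\to})^2$, so Cauchy–Schwarz gives $Q=O(Q_{\rm AGNZ}/d)$. If $h^i\ge d/\nu_i^2$ for all $i$, then $Q=O(Q_{\rm AGNZ}/d^2)$. The sketches are correspondingly smaller than those in the AGNZ proof, and (2) is used at these smaller sizes.

(2) Without rounding, Algorithm 1 is exactly that of AGNZ. The saving in parameters is unchanged, but Theorem 2.1 charges a factor $d$ for unlimited precision. The result is then never worse than (1), and for wide nets it is still better by a factor $d$ in sample complexity.

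(3) For constant $\rho$, the AGNZ theorem does not apply to deep nets, and a layer-by-layer induction loses $e^{\Theta(d)}$. If $\Lambda$ and $1/\nu$ are polynomial in $d$, our loss is $e^{O(\sqrt{d\log d})}$.

The theorem follows from two lemmas, proved in Appendix B. The first treats the noise of all layers together.

**Lemma 1.** *Let $U^i$ be fixed matrices with the same number of rows. Let $v^i$ be vectors determined by $\tilde A^1,\dots,\tilde A^{i-1}$, with $\|U^i\|_F\|A^i\|_F\|v^i\|\le w_i$ for fixed numbers $w_i$. If all $k_i\ge\lambda>0$, then with probability at least $1-2e^{-\lambda}$,*
$$\Big\|\sum_iU^i(\tilde A^i-A^i)v^i\Big\|\le40\sqrt{\lambda\sum_iw_i^2/k_i}.$$

**Lemma 2.** *Fix $S$, assume the hypotheses of Theorem 4.1, and let $\varepsilon=1/(c+2F/\gamma)$. With probability $1-3\delta/2$ over the sketches, $\|f_{\tilde A}(x)-f_A(x)\|\le\varepsilon\|f_A(x)\|$ for all $x\in S$.*

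## 5 Limits of noise stability

Call a net *$\rho$-smooth above $K$* on a set of inputs if the following holds for every $\tau$, all sizes $k_i\ge K$, and every set of sketched layers. With probability $1-\delta/d$, inequality (2) holds for all those inputs and all $i<j$. By a union bound this implies Definition 2. Proofs for this section are in Appendix C.

### 5.1 The uncompressed net

**Theorem 5.1.** *Let $d\ge3$ and $\rho\ge1$. There is a distribution for which every sample $S$ of size $m$ has a net of depth $d$ such that:*

- *the hidden width is $O(\rho^2\log(md/\delta))$;*
- *$\hat L_{1/2}(f_A)=0$, $F=c=\nu=1$, and all $\mu_i\ge1/3$;*
- *the net is $\rho$-smooth above $O(\log(md/\delta))$ on $S$;*
- *$L_0(f_A)\ge1-m/4^{d-2}$.*

Take $d=\lceil\log_2m\rceil+2$ and $\rho=3d$. Then $Q_{\rm AGNZ}$ is polylogarithmic in $m/\delta$, while the test error is at least $1-1/m$. The net amplifies a faint signal that marks unseen inputs, and it switches the amplifier off whenever it detects noise.

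### 5.2 Dependence on depth and smoothness

For $n\ge3$ let $H=2^n$. Let $X$ consist of the inputs $(1,a,b)$ with $a,b\in\{0,1\}^n$ and at least two ones in $b$. Then $|X|\ge H^2/2$.

Under the uniform distribution on $X$ with random binary labels, any learner given $|X|/2$ examples has expected error at least $1/4$. Choosing a net that fits the sample and then compressing it is one such learner. Hence any family of nets that fits all labellings of $X$ has sample complexity $\Omega(H^2)$.

**Theorem 5.2.** *Let $d\ge4$ and $H\ge d^2$. Every labelling of $X$ is fitted with margin above $\gamma$ by a net of depth $d$ with $c,F/\gamma=O(1)$ and $1/(\mu_i\mu_{i\to})=\tilde O(H/d)$ for all $i$. The net is $\rho$-smooth above $\tilde O(dH)$ on $X$, for every $\rho$.*

On these nets Theorem 4.1 gives $V=\tilde O(H^2)$, which is tight. Taking $H=\Theta(d^3)$ shows that $d^2$ in (1) cannot be lowered to $d^{1-\epsilon}$ for any fixed $\epsilon>0$.

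**Theorem 5.3.** *Let $\rho\ge1$ and $n\ge3$. For some $d=\Theta(\rho n^2)$, every labelling of $X$ is fitted with margin at least $1/4$ by a net of depth $d$ with $c,F=O(1)$ and $1/\mu_i,1/\nu_i\le\mathrm{poly}(n)$. For some $K=H\,\mathrm{poly}(d,\log(1/\delta))$, the net has width at most $K$ and is $\rho$-smooth above $K$ on $X$.*

For constant $\delta$ and $\gamma=1/5$, both $Q$ and $dK$ are at most $H\,\mathrm{poly}(d)$. So any factor that replaces $\Gamma$ must be at least $2^{\Omega(\sqrt{d/\rho})}/\mathrm{poly}(d)$. On the same nets, $\Gamma\le\mathrm{poly}(d)\,2^{O(\sqrt{(d/\rho)\log d})}$. In particular, a factor polynomial in $d$ is achieved for $\rho\ge d/\log d$ and is impossible for $\rho=o(d/\log^2d)$.

## 6 Conclusions

For fully connected nets, the depth dependence of the compression bound is now known up to logarithms. The cost of limited smoothness is known up to a polynomial factor and a $\sqrt{\log d}$ in the exponent. Any comparable bound for the uncompressed net must use more than the four properties on the sample. We have not shown that the width term of $Q$ is optimal by itself, and we have not treated convolutional nets.

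## References

- S. Arora, R. Ge, B. Neyshabur, Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. ICML 2018.
- P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS 2017.
- P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Computation, 1998.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM Probab. Stat., 2005.
- A. Daniely, E. Granot. Generalization bounds for neural networks via approximate description length. NeurIPS 2019.
- A. Grønlund, M. Høgsgaard, L. Kamma, K. G. Larsen. Compression implies generalization. arXiv:2106.07989, 2021.
- S.-H. Lyu, L. Wang, Z.-H. Zhou. Improving generalization of deep neural networks by leveraging margin distribution. Neural Networks, 2022.
- V. Nagarajan, J. Z. Kolter. Deterministic PAC-Bayesian generalization bounds for deep networks via generalizing noise-resilience. ICLR 2019.
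- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
- T. Suzuki, H. Abe, T. Nishimura. Compression based bound for non-compressed network. ICLR 2020.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.
- C. Wei, T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. ICLR 2020.

## A Complete proofs for Section 2

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). Suppose a class has at most $\Pi$ loss patterns on any $2m$ examples. Then, with probability $1-\delta'$, all its members satisfy the inequality of Theorem 2.1 with $V=\log\Pi+\log(4/\delta')$.

Fix the sizes. By positive homogeneity, the factors $\|A^i\|_F/k_i$ do not affect predictions, so the $q$ coefficients determine the classifier. Each coefficient has magnitude at most $h+1$. For $\tau>0$ this gives $\Pi\le(5h/\tau)^q$.

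For arbitrary $\tau$ we follow Bartlett et al. (1998). Once the gates of earlier layers are fixed on the $2m$ examples, each preactivation in the next layer is a polynomial of degree at most $d$ in the coefficients. So is each difference of output scores. By Warren (1968), $N$ such polynomials have $(O(Nd))^q$ sign patterns. Applying this to each layer with $N\le2mh$ gives $\log\Pi=O(qd\log(mhd))$.

Finally take $\delta'=2^{-q}\delta/2$. These numbers sum to $\delta/2$ over all positive sizes $k_1,\dots,k_d$. ∎

## B Complete proofs for Section 4

**Proof of Lemma 1.** We use Theorem 3.3 of Pinelis (1994). Suppose martingale differences $Y_s$ in a Hilbert space satisfy $\sum_s\mathbb E[\|Y_s\|^p\mid\text{past}]\le\frac12p!\,B^2b^{p-2}$ for all integers $p\ge2$. Then
$$\Pr\Big[\big\|\textstyle\sum_sY_s\big\|\ge r\Big]\le2\exp\big(-r^2/(2B^2+2br)\big).$$

Our sum consists of the terms $Y_{i,t}=k_i^{-1}U^i(\|A^i\|_Fg_{i,t}B_{i,t}-A^i)v^i$. In lexicographic order they are martingale differences. Condition on the past. The Khintchine and Minkowski inequalities bound the $L_{2p}$ norm of $g_{i,t}$ by $1+\sqrt{2p}$, and that of $\|U^iB_{i,t}v^i\|$ by $\sqrt{2p}\,\|U^i\|_F\|v^i\|$. By Cauchy–Schwarz, $\|Y_{i,t}\|$ has $L_p$ norm at most $4pw_i/k_i$. Its $p$th moment is therefore at most $p!\,(4ew_i/k_i)^p$.

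Let $\sigma^2=\sum_iw_i^2/k_i$. Then $w_i/k_i\le\sigma/\sqrt\lambda$, so we may take $B^2=32e^2\sigma^2$ and $b=4e\sigma/\sqrt\lambda$. At $r=40\sigma\sqrt\lambda$ the exponent has magnitude $1600\lambda/(64e^2+320e)\ge\lambda$. ∎

**Proof of Lemma 2.** Let $\hat x^i$ be layer $i$ of the sketched net. Put $\lambda=\log(8md/\delta)$ and $\alpha=\varepsilon/(2\Gamma)$. Define $v^i=\phi(\hat x^{i-1})$ if this vector has norm at most $2\|\phi(x^{i-1})\|$, and $v^i=0$ otherwise. Let $\xi^i=(\tilde A^i-A^i)v^i$.

*Concentration.* The cushions give
$$\|A^i\|_F\|v^i\|\le2\|x^i\|/\mu_i,\qquad \|J^{i,j}\|_F\|A^i\|_F\|v^i\|\le2a_i\|x^j\|\quad(i<j).$$
The choice of sizes gives
$$\frac{\lambda h^j}{\mu_j^2k_j}\le\Big(\frac{\alpha}{80}\Big)^2,\qquad \lambda\sum_i\frac{a_i^2}{k_i}\le\Big(\frac{\alpha}{80}\Big)^2.$$
Apply Lemma 1 twice for each $x\in S$ and each $j$, once with the identity matrix and once with the Jacobians. With probability $1-\delta/2$, for all $x$ and $j$,
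$$\|\xi^j\|\le\alpha\|x^j\|,\qquad\Big\|\sum_{i<j}J^{i,j}\xi^i\Big\|\le\alpha\|x^j\|.\tag{3}$$

Assume (3) and the event in Definition 2, and fix $x$. We show by induction on $j$ that $\|\hat x^j-x^j\|\le\varepsilon\|x^j\|$. Suppose this holds below $j$. Since $\varepsilon\le1/c$, we have $\|\phi(\hat x^i)\|\le2\|\phi(x^i)\|$ for $i<j$. Therefore $\hat x^i=A^i\phi(\hat x^{i-1})+\xi^i$ for all $i\le j$.

*Checkpoints.* For an integer $b\ge1$, choose $0=t_0<t_1<\dots<t_r=j$ with gaps at most $b$ and $r=\lceil j/b\rceil$. Let
$$y_s=M^{t_{s-1},t_s}(\hat x^{t_{s-1}}),\qquad\zeta_s=\hat x^{t_s}-y_s.$$
Thus $y_s$ is layer $t_s$ when only the first $t_{s-1}$ layers are sketched. Suppose $\beta$ satisfies, for every $s$,
$$\|\zeta_s\|\le\beta\|x^{t_s}\|,\qquad\Big\|\sum_{l<s}J^{t_l,t_s}\zeta_l\Big\|\le\beta\|x^{t_s}\|.\tag{4}$$
Set $G_s=\beta+\|y_s-x^{t_s}\|/\|x^{t_s}\|$. This bounds the relative errors of both $y_s$ and $\hat x^{t_s}$. Telescoping gives
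$$y_s-x^{t_s}=\sum_{1\le l<s}\big[M^{t_l,t_s}(\hat x^{t_l})-M^{t_l,t_s}(y_l)\big].$$
By (2), applied at both arguments, term $l$ is within $2G_l\|x^{t_s}\|/\rho$ of $J^{t_l,t_s}\zeta_l$. Hence $G_s\le2\beta+\frac2\rho\sum_{l<s}G_l$, and so
$$\frac{\|\hat x^j-x^j\|}{\|x^j\|}\le G_r\le2\beta(1+2/\rho)^{r-1}\le2\beta e^{2d/(\rho b)}.$$

*Choice of spacing.* For $b=1$ we have $\zeta_s=\xi^s$. Then (3) gives (4) with $\beta=\alpha$, and the relative error is at most $2\alpha e^{2d/\rho}$.

For general $b$, Definition 1 gives $\|A^t\|_2\le\Lambda\|x^t\|/\|x^{t-1}\|$ for $t\ge2$. So $M^{i,t}$ has Lipschitz constant at most $\Lambda^{t-i}\|x^t\|/\|x^i\|$ for $i\ge1$. Also
$$\zeta_s=\sum_{t_{s-1}<i\le t_s}\big[M^{i,t_s}(\hat x^i)-M^{i,t_s}(\hat x^i-\xi^i)\big].$$
It follows that $\|\zeta_s\|\le(t_s-t_{s-1})\Lambda^{b-1}\alpha\|x^{t_s}\|$. The interlayer cushion and $\nu\le1$ now give (4) with $\beta=d\Lambda^{b-1}\alpha/\nu$. Take $b=\lceil\sqrt{2d/(\rho\log\Lambda)}\,\rceil$. Then $\Lambda^{b-1}$ and $e^{2d/(\rho b)}$ are each at most $e^{\sqrt{2(d/\rho)\log\Lambda}}$.

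The better of the two choices gives relative error at most $2\alpha\Gamma=\varepsilon$. ∎

**Proof of Theorem 4.1.** By Lemma 2, every score on $S$ moves by at most $\varepsilon F\le\gamma/2$. Thus $\hat L_0(f_{\tilde A})\le\hat L_\gamma(f_A)$, and Theorem 2.1 finishes the proof. ∎

## C Complete proofs for Section 5

### C.1 Detecting noise

Fix an input, a set of layers, and a layer $i<d$. The *run* is the forward pass in which the chosen layers up to $i$ are sketched and all others are exact. Write its values as $\hat x^t=A^t\phi(\hat x^{t-1})+\xi^t$, where $\xi^t=0$ in exact layers. Then $\eta=\hat x^i-x^i$, and the left side of (2) is $\|\hat x^j-J^{i,j}\hat x^i\|$. The values $x^t$ of the unsketched net are called *clean*.

A *sentinel* is a unit whose incoming weights are all zero. For a layer with sentinels $w_1,\dots,w_{h_0}$, put
$$W=h_0^{-1/2}\sum_l\phi(w_l),$$
and let $W_t$ be its value in layer $t$ of the run. It vanishes in exact layers, and $W_i\le\|\eta\|$ by Cauchy–Schwarz.

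**Lemma 3.** *There is an absolute constant $C$ with the following property. Let $\lambda\ge1$ and $k,h_0\ge C\lambda$, and let $A$ have $h_0$ sentinels. For fixed vectors $v,U$ and $\xi=(\tilde A-A)v$, with probability $1-4e^{-\lambda}$,*
$$|\langle U,\xi\rangle|\le C\|U\|\sqrt{\lambda/h_0}\;W.$$

*Proof.* Let $\sigma=\|A\|_F\|v\|/\sqrt k$. We have $\mathbb Eg_t^2\ge1$ and $\mathbb Eg_t^4\le(3^{1/4}+1)^4$. By the Paley–Zygmund and Hoeffding inequalities, $\sum_tg_t^2=\Omega(k)$ with probability $1-e^{-\lambda}$.

The $g_t$ are independent of the sentinel rows of the $B_t$. Given the $g_t$, the sentinel values are therefore independent Rademacher sums of variance $\Omega(\sigma^2)$. By symmetry and the same two inequalities, a constant fraction of them are at least $\Omega(\sigma)$, with probability $1-e^{-\lambda}$. So $W=\Omega(\sigma\sqrt{h_0})$.

Lemma 1 gives $|\langle U,\xi\rangle|\le40\|U\|\sigma\sqrt\lambda$ with probability $1-2e^{-\lambda}$. ∎

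Below, an assignment $z\leftarrow\cdots$ defines a preactivation in terms of the previous layer.

**Proof of Theorem 5.1.** Let $N=4^{d-2}$. The input is $e_0+e_s$ with $s$ uniform in $\{1,\dots,N\}$, and the label is always the first class. Put $\theta=1/(2\rho)$ and $\lambda=\log(8md^2/\delta)$. Each hidden layer has units $u,z$ and $h_0=O(\rho^2\lambda)$ sentinels.

In layer 1, $u$ copies coordinate $0$. The unit $z$ has weight $N^{-1/2}$ on each coordinate $s\ge1$ that does not occur in $S$, and zero weight elsewhere. Later layers compute
$$u\leftarrow\phi(u),\qquad z\leftarrow2\phi(z)-\theta W.$$
The output is $(u,z)$. Outside $S$ it equals $(1,2)$, which is misclassified.

On $S$, every layer has $u=1$ and all other units zero. Each $J^{i,j}$ with $i<j$ just copies $u$, so $F=c=\nu=1$. Also $\|A^1\|_F\|x\|\le2$, and $\|A^i\|_F^2\le6$ for $i\ge2$. Hence $\mu_i\ge1/3$.

Apply Lemma 3 conditionally on the earlier layers. With probability $1-\delta/d$, for every $x\in S$ and every hidden layer $t$, the $u$ and $z$ coordinates of $\xi^t$ have magnitude at most $\theta W_t/2$.

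We claim that $u\ge0$ and $z\le0$ in every layer before its noise is added. This is true in layer 1. If it is true in layer $t$, then after the noise $\phi(-u)$ and $\phi(z)$ are at most $\theta W_t/2$. The update rules then give the claim in layer $t+1$.

Consequently $\hat x^j-J^{i,j}\hat x^i$ has $u$ coordinate in $[0,\theta W_i/2]$, $z$ coordinate in $[-\theta W_i,0]$, and no other nonzero coordinate. Its norm is at most $2\theta W_i\le\|\eta\|/\rho$, which is (2). ∎

*Remark.* The example does not depend on units sitting exactly at zero. AGNZ allow a bias inside the ReLU. Give the sentinels bias $-\kappa$ and give $z$ bias $-\theta\sqrt{h_0}\kappa/2$. Then $W$ becomes some $W'\in[\phi(W-\sqrt{h_0}\kappa),W]$, and twice the activation of $z$ is still at most $\theta W'$. For small $\kappa>0$ the proof goes through, and the net is differentiable on $S$.

### C.2 Storing a labelling in every layer

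**Lemma 4.** *For every $y:X\to\{\pm1\}$ there is a subnetwork of any desired depth, called the reader, with $O(nH)$ units per layer. It contains a unit $u$ that copies the first input coordinate. A linear function $R$ of its activations, called the reading, is defined in each layer $t\ge2$. On every $x\in X$:*

*(a) each layer has norm in $[1,2]$, and each preactivation has magnitude at least $H^{-1/2}/\mathrm{poly}(n)$;*

*(b) the weight matrices, $R$, and the Jacobians between distinct layers have Frobenius norm at most $\mathrm{poly}(n)$;*

*(c) $R=y(x)/(4H)$, and the gradient of the reading in layer $t$ with respect to any layer $t'\le t-2$ has norm at most $\mathrm{poly}(n)/H$.*

*Proof.* We use the standard triangle wave $\psi(s)=\sum_{l=-1}^n\psi_l\,\phi(s-l+\frac12)$, with $\psi_{-1}=-\frac12$, $\psi_0=\frac32$ and $\psi_l=2(-1)^l$ for $l\ge1$. It satisfies $\psi(s+\epsilon)=(-1)^s\epsilon$ for integers $0\le s\le n$ and $|\epsilon|\le\frac12$.

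Extend $y$ by zero to $\{0,1\}^{2n}$ and expand $y(a,b)=\sum_{\alpha,\beta}\hat y(\alpha,\beta)(-1)^{\alpha\cdot a+\beta\cdot b}$. Then $\sum\hat y^2\le1$. For $\alpha,\beta\in\{0,1\}^n$ and $-1\le l\le n$, a layer contains:

- carry units with values $1$, $1+a_r$ and $1+b_r$ for $1\le r\le n$, copied from layer to layer;
- a first bank with values $H^{-1/2}(\alpha\cdot a+\frac14-l+\frac12)$;
- from layer 2 on, a second bank with values $H^{-1/2}(\beta\cdot b+\epsilon_\beta-l+\frac12)$.

Constants, $a$ and $b$ are obtained linearly from the previous carry units or from the input. The number $\epsilon_\beta=\sum_\alpha\hat y(\alpha,\beta)\psi(\alpha\cdot a+\frac14)$ comes from the previous first bank, through the weights $\hat y(\alpha,\beta)\psi_l$. The reading is $R=\frac1H\sum_\beta\psi(\beta\cdot b+\epsilon_\beta)$.

On $X$ we have $\epsilon_\beta=\frac1{4H}\sum_{b'}y(a,b')(-1)^{\beta\cdot b'}\in[-\frac14,\frac14]$. So all bank values have magnitude at least $H^{-1/2}/4$, and
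$$R=\frac1H\sum_\beta(-1)^{\beta\cdot b}\epsilon_\beta=\frac{y(a,b)}{4H}.$$
The weights have Frobenius norm $\mathrm{poly}(n)$ because $\sum\hat y^2\le1$. Layer $t$ depends on layer $t-2$ only through the carry units, which gives (b).

For (c), regard $R$ as a function of the carried vector $(u,a,b)$. Then
$$\partial_{b_r}R=\frac1H\sum_\beta(-1)^{\beta\cdot b}\beta_r=0,\qquad \partial_{a_r}R=\frac{y(a,b)-y(a\oplus e_r,b)}{2H}.$$
The first sum vanishes because $b$ has at least two ones. Euler's identity for homogeneous functions then gives $|\partial_uR|=O(n/H)$.

Finally, multiply all units except $u$ by a common factor $1/\mathrm{poly}(n)$ and divide their outgoing weights by it. This gives (a) and preserves (b) and (c). ∎

Both remaining nets contain the reader, feed nothing back into it, and have $\|A^t\|_F\le\mathrm{poly}(n)$. Take $\lambda$ to be a large multiple of $\log(Hd/\delta)$. This covers all union bounds over inputs, layers, reader units and the choice of $i$.

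Call the reader *intact* in a run if each of its units is within $H^{-1/2}n^{-C_1}$ of its clean value, for a large constant $C_1$. Then none of its gates changes. By (b) and (c), the reading in layer $t$ is
$$R^t=\bar R^t+\langle U_t,\xi^t\rangle+\langle U'_t,\xi^{t-1}\rangle,\qquad \frac1{8H}\le y(x)\bar R^t\le\frac1{2H}.\tag{5}$$
Here $U_t,U_t'$ are nonrandom vectors of norm $\mathrm{poly}(n)$, and $\bar R^2=y(x)/(4H)$ exactly.

If the reader is intact below layer $j$, its errors in layer $j$ are coordinates of $\sum_{t\le j}J^{t,j}\xi^t$. Apply Lemma 1 to each coordinate, replacing a layer input by zero when its norm exceeds $C_1n$. For sizes at least $K$ the resulting bound is $\mathrm{poly}(n)\sqrt{\lambda d/K}$. So if $K\ge\mathrm{poly}(n)\lambda dH$, the following holds with the required probability:

> $(\ast)$ For every $j$, if the inputs to layers $1,\dots,j$ have norm at most $C_1n$, then the reader is intact through layer $j$.

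**Proof of Theorem 5.2.** Add to the reader a unit $z$ that equals $1$ in layers 1 and 2 and then follows $z\leftarrow\phi(z)+R$. The two outputs are $\pm(\phi(z)-\phi(u))$. They equal $\pm\gamma y(x)$ with $\gamma=(d-3)/(4H)$, so the margin is $2\gamma$ and $F=\sqrt2\gamma$.

The clean value of $z$ lies in $[\frac12,\frac32]$. Hidden layers have norm $\Theta(1)$, and $c=O(1)$. The gradient of $z$ with respect to an earlier layer collects at most two readings with gradient $\mathrm{poly}(n)$ and at most $d$ with gradient $\mathrm{poly}(n)/H$. So $\|J^{i,j}\|_F\le\mathrm{poly}(n)$ for $i<j$.

For $i<d$ this gives $1/\mu_i\le\mathrm{poly}(n)$ and $1/\nu_i\le\mathrm{poly}(n)H/d$. Also $\sqrt{h^i}=O(\sqrt n\,H/d)$, because $H\ge d^2$. For the output layer, $1/\mu_d=O(H/d)$ and $h^d=2$.

The argument for $(\ast)$ applies to $z$ as well. An intact layer has norm $O(1)$, so by induction no gate ever changes. The left side of (2) is therefore zero. ∎

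### C.3 Proof of Theorem 5.3

The net grows a positive reading of size $1/(4H)$ to constant size, by a factor $1+\Theta(1/\rho)$ per stage. If noise leaves a deficit, an amplifier consults the reader again and supplies the growth that the deficit would have cost. The error then persists without growing, as the Jacobian predicts.

**Construction.** Let $\theta=1/(C_2\rho)$ for a large constant $C_2$. Let $Z_l=(1+\theta)^l/(4H)$, and let $L=\Theta(\rho n)$ be the largest index with $Z_L\le1$. Then $Z_L\ge\frac12$.

Every hidden layer contains the reader, $h_0=\mathrm{poly}(n)\lambda/\theta^4$ sentinels, and units $P,e$. In layer 1 we set $P=1$ and $e=0$. Afterwards
$$P\leftarrow\phi(P)+\theta W,\qquad e\leftarrow4\theta^2W.$$
Starting at layer 3 come stages $0,\dots,L-1$, of $n+6$ layers each. They are followed by the first layer of stage $L$ and then the output $(\phi(z),Z_Lu/2)$. The unit $u$ is always positive, so we write $u$ for $\phi(u)$. For a layer of stage $l$, abbreviate
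$$\pi=\phi(e)+4\theta^2W,\qquad D=Z_lu-\phi(z),\qquad p=\phi(r)-\phi(r').$$
The same formula defines $\pi$ in layer 2. The remaining units are as follows.

| Position in stage $l$ | Units |
|---|---|
| $1$, for $l=0$ | $z\leftarrow R-\pi$ |
| $1$, for $l>0$ | $z\leftarrow\phi(z)+\theta Z_{l-1}u-\phi(s)-\pi$ |
| $2,\dots,n+6$ | $z\leftarrow\phi(z)-\pi$ |
| $2$ | $r\leftarrow R-\pi$ and $r'\leftarrow R-\pi-\theta D$ |
| $3,\dots,n+5$ | $r\leftarrow2p-\pi$ and $r'\leftarrow2p-\pi-\theta D$ |
| $n+6$ | $s\leftarrow\theta D-p$ |

We call $P,e,z,r,r',s$ the *control units*. The depth is $\Theta(\rho n^2)$.

**Clean values.** Always $P=1$ and $e=\pi=p=0$. Call a unit *on* if its clean value is positive, and *off* otherwise.

- If $y=+1$, then $z=Z_l$ is on and $D=s=0$. The units $r,r'$ are on in position 2 and off elsewhere.
- If $y=-1$, then $z,r,r'$ are off and $s=\theta Z_l$ is on.

The output is $(Z_L,Z_L/2)$ or $(0,Z_L/2)$, so the margin is at least $1/4$. Every layer after the input has norm $\Theta(1)$, and $c=O(1)$.

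Freeze all gates in their clean state. The table gives two facts.

> (F1) A unit change in the activation of a control unit moves every later layer by $O(1)$. A unit change in $W$ moves every later layer by $O(\theta)$.
>
> (F2) When $y=+1$, a change in the activation of $r$ or $r'$ affects only the next layer.

With gates frozen, only $O(1)$ readings affect any given layer, and $\sum_{l<L}\theta Z_l\le1$. Hence $\|J^{i,j}\|_F\le\mathrm{poly}(n)$ for $i<j$, which proves the cushion bounds.

**Reduction to flips.** In a run, the *flip* of a unit with value $\hat v$ is $\phi(\hat v)$ if the unit is off, and $\phi(-\hat v)$ if it is on. Let $\varphi^t$ be the vector of flips in layer $t$. It is the difference between the true and the frozen activations, so
$$\hat x^j-J^{i,j}\hat x^i=\sum_{t=i}^{j-1}J^{t+1,j}A^{t+1}\varphi^t.\tag{6}$$
We will show that (6) has norm $O(\theta\|\eta\|)$, with a constant independent of $C_2$. For large $C_2$ this gives (2). From now on, superscripts on units denote values in the run.

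**The good event.** Put $\omega_t=\theta^2W_t$, $o_t=\omega_{t-1}+\omega_t$ and $\omega=\sum_t\omega_t$, with $\omega_0=0$. Note that $\omega_t=0$ for $t>i$. By Lemma 3 we may assume that the following have magnitude at most $\omega_t$: the coordinates of $\xi^t$ at $u$ and at the control units, and the two inner products with $\xi^t$ that occur in (5).

We may also assume that the reader is intact and every $W_t\le1/d$. Indeed, take $K=H\,\mathrm{poly}(d,\lambda)$. Then $(\ast)$ and Lemma 1, applied to the projection on the sentinels, give both facts as long as layer inputs have norm at most $C_1n$. Conversely, suppose both facts hold through layer $t$. Then $P,e=O(1)$, and $\phi(z)=O(1)$ because $\sum_{l<L}\theta Z_l\le1$. Also
$$|p^t|\le\theta|D^{t-1}|+2\omega_t.\tag{7}$$
So all control units are $O(1)$, and the next input has norm $O(1)$. Induction proves the assumption.

On this event the reader and $P$ never flip, and
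$$3o_t\le\pi^t\le5o_t,\qquad|R^t-\bar R^t|\le o_t.$$
The unit $P$ records all past noise: $\|\eta\|\ge P^i-1\ge\theta\sum_{t<i}W_t-\omega$. Together with $W_i\le\|\eta\|$ this gives $\omega/\theta\le(1+\theta)\|\eta\|+\omega$, and hence
$$\omega\le2\theta\|\eta\|.\tag{8}$$
In (6), the sentinels flip only in layer $i$ and contribute $O(\theta W_i)$. The flips of $e$ sum to $O(\omega)$. It remains to treat $z,r,r'$ and $s$.

**Case $y=-1$.** We claim that $z,r,r'\le0$ in every layer before its noise is added. Suppose this holds through layer $t$. Then $\phi(z^t)$, $p^t$ and $-\theta D^t$ are at most $\omega_t$, and $R^t\le o_t$. At the end of stage $l$ we also have $s^t\ge\theta Z_lu^t-2o_t$. So in each rule for $z,r,r'$, the terms other than $-\pi^t$ sum to at most $3o_t\le\pi^t$. The same estimate for $R^2$ starts the induction, and the claim follows.

Every flip of these four units in layer $t$ is therefore at most $2o_t$. Their total is $O(\omega)$, and (F1) and (8) finish this case.

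**Case $y=+1$.** Set $s^t=0$ in layers that have no unit $s$. For $t\ge3$, the value $z^{t+1}$ lies within $\phi(s^t)+\pi^t+\omega_{t+1}$ of a nonnegative number. That number is $\phi(z^t)$ inside a stage, and $\phi(z^t)+\theta Z_lu^t$ at the end of stage $l$. Since $Z_{l+1}=Z_l+\theta Z_l$ and $|u^{t+1}-u^t|\le\omega_{t+1}$,
$$\max\big\{|D^{t+1}-D^t|,\ \phi(-z^{t+1})\big\}\le\phi(s^t)+\pi^t+2\omega_{t+1}.\tag{9}$$
At the start $z^3=Z_0+O(\omega)$, so $|D^3|$ and the flip of $z^3$ are $O(\omega)$. If $i\ge3$, then $|D^i|\le2\|\eta\|$. In either case $|D^{\max(i,3)}|=O(\|\eta\|)$.

Next we show that $s\le0$ in every full stage that begins at layer $i+2$ or later. In such a stage $\pi=0$, the value $D$ is constant with $\theta D\le1$, and $R\ge1/(8H)$.

- If $D<0$, then $p=\phi(r)-\phi(r-\theta D)\ge\theta D$, so $s\le0$.
- If $D\ge0$, then $p$ starts at $\min\{R,\theta D\}$ and is replaced $n+3$ times by $\min\{2p,\theta D\}$. Since $2^{n+3}R\ge1$, it ends at $\theta D$, so $s=0$.

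Consider the stages that end at layer $i-1$ or later, and let $D^*$ be the largest $|D^t|$ in them. At most two of these stages begin before layer $i+2$. In each of those, (7) gives $\phi(s)\le2\theta D^*+O(\omega)$. Summing (9) yields
$$D^*\le O(\|\eta\|)+4\theta D^*+O(\omega),$$
so $D^*=O(\|\eta\|)$.

By (8) and (9), the flips of $s$ and $z$ in layers $t\ge i$ sum to $O(\theta\|\eta\|)$. By (F1), so does their contribution to (6).

Finally, each flip of $r$ or $r'$ in a layer $t\ge i$ is $O(\theta D^*+\omega)=O(\theta\|\eta\|)$. In position 2 this follows from $R^{t-1}\ge-o_{t-1}$, and in the other positions from (7). By (F2), only those in layer $j-1$ contribute to (6). Thus (6) has norm $O(\theta\|\eta\|)$ in this case too. ∎
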